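# An Exchange Argument for the Convergence of the Simplicial Algorithm with ω-Subdivision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial algorithm maximizes a convex function over a polytope, assumed here to contain the origin in its interior. In 2009, Kuno added a penalty to its linear programming relaxation and showed that the gap between the concave envelope and the objective function, measured at the subdivision points, tends to zero along every nested sequence of simplices. The theorem requires each subdivision point to lie on the smallest face containing the solution of the relaxation. We prove it by one exchange step and a packing argument, with no use of duality, and obtain an explicit bound on the number of large gaps. For the relaxation without penalty, a separate short argument shows that the lower limit of the gaps is zero.

**Key words:** Global optimization, convex maximization, simplicial algorithm, ω-subdivision, exchange argument.

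## 1 Introduction

Global maximization of a convex function over a polytope goes back to Tuy's work of 1964 [13]. In 1976, Horst [1] proposed the simplicial algorithm, which partitions a simplex enclosing the polytope and bounds the objective function on each piece by a linear program. The ω-subdivision strategy splits a piece at the solution of that program. The pieces need not shrink to points under this strategy, and convergence remained unsettled for a long time. It was established for the related conical algorithm by Jaumard and Meyer [3] and Locatelli [8], and for the simplicial algorithm by Locatelli and Raber [9] in 2000.

In 2009, Kuno [4] gave a simpler proof for a relaxation in which the constraints may be violated at a price. His main theorem [4, Proposition 4.1] also admits any subdivision point on the smallest face containing the solution of the relaxation. The proof forms the dual linear program, represents the envelope by complementary slackness, bounds the slope of this representation, and applies the bounded convergence principle to a sequence of halfspaces. Kuno and Buckland [6] developed this approach in a journal article, Kuno and Ishihama [7] refined their proof, and Kuno [5] later modified the bounding process and extended the subdivision rule.

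We replace the four steps of [4] by one observation. If a vertex carries positive weight in the solution of the relaxation, that weight can be moved to any other point of the simplex, and optimality says that the move does not pay. Every vertex has positive weight at the moment it is removed. It follows that subdivision points with large gaps must be far apart whenever they replace vertices of the same index, so there are only finitely many of them.

The penalized relaxation and the theorem are due to Kuno, and our exchange inequality is a primal counterpart of [4, Propositions 3.4 and 3.5]. Conical upper bounds followed by packing are familiar from the Lipschitz optimization of Piyavskii [10] and Shubert [12]. Two further devices are, to our recollection, not new. Pairing an earlier subdivision point with a later optimal face occurs in the work following [4], and separating the vertices that change infinitely often from the others occurs in [9]. We have compared our proof in detail with [4], but not with the full texts of [5, 6, 7, 9].

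Section 2 describes the problem and the subdivision process. Section 3 introduces the penalized relaxation and proves the exchange inequality. Section 4 proves Kuno's theorem, deduces the convergence of the algorithm, and then treats the relaxation without penalty.

## 2 Convex maximization and nested simplices

Consider the problem

$$
\left|\begin{array}{ll}\text{maximize} & f(\mathbf x)\\ \text{subject to} & \mathbf x\in D=\{\mathbf x\in\mathbb R^n\mid \mathbf A\mathbf x\le \mathbf b\},\end{array}\right. \tag{1}
$$

where $\mathbf A$ has nonzero rows $\mathbf a_1,\dots,\mathbf a_m$. We work in the setting of [4].

**Assumption 2.1.** *The origin is an interior point of $D$, and $D$ lies in an $n$-simplex $\Delta^1$. The function $f$ is real-valued and convex on an open convex set containing $\Delta^1$.*

Thus $b_i>0$ for every $i$. A real-valued convex function on an open convex set is Lipschitz on each compact subset [11, Theorem 10.4]. Let $K$ be a Lipschitz constant of $f$ on $\Delta^1$, and let $d$ be the diameter of $\Delta^1$. All norms are Euclidean.

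### Envelopes and bounds

For an $n$-simplex $\Delta^k=\operatorname{conv}\{\mathbf u^k_1,\dots,\mathbf u^k_{n+1}\}\subset\Delta^1$, let $g^k$ be the affine function that equals $f$ at the vertices. By convexity, $f\le g^k$ on $\Delta^k$. The usual upper bound for $f$ on $D\cap\Delta^k$ is the value of the linear program

$$
(\mathrm P^k)\ \left|\begin{array}{ll}\text{maximize} & g^k(\mathbf x)\\ \text{subject to} & \mathbf x\in D\cap\Delta^k.\end{array}\right.
$$

### Radial subdivision

Choose a *center* $\boldsymbol\omega^k\in\Delta^k$. For each $j$ such that the $j$th barycentric coordinate of $\boldsymbol\omega^k$ is positive, replacing $\mathbf u_j^k$ by $\boldsymbol\omega^k$ gives a *child* of $\Delta^k$. The children cover $\Delta^k$. We study finite or infinite sequences

$$
\Delta^1\supset\Delta^2\supset\cdots, \tag{2}
$$

in which each simplex is a child of its predecessor. Let $j(k)$ be the index of the vertex replaced at step $k$, and number the vertices so that

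$$
\mathbf u^{k+1}_{j(k)}=\boldsymbol\omega^k,\qquad \mathbf u^{k+1}_j=\mathbf u^k_j\quad (j\ne j(k)).
$$

If $\ell\le q$, then $g^q=f\le g^\ell$ at the vertices of $\Delta^q$. Both envelopes are affine, so

$$
g^q\le g^\ell\quad\text{on }\Delta^q. \tag{3}
$$

The *gap* at step $k$ is

$$
\gamma^k=g^k(\boldsymbol\omega^k)-f(\boldsymbol\omega^k)\ge0.
$$

An infinite sequence (2) is called *normal* if $\liminf_{k\to\infty}\gamma^k=0$; see [2].

## 3 An exchange inequality for the penalized relaxation

### The relaxation as a problem on the simplex

Fix $M>0$ and put $D(\tau)=\{\mathbf x\mid\mathbf A\mathbf x\le(1+\tau)\mathbf b\}$. Kuno's relaxation is

$$
(\mathrm Q^k)\ \left|\begin{array}{ll}\text{maximize} & g^k(\mathbf x)-M\tau\\ \text{subject to} & \mathbf x\in D(\tau)\cap\Delta^k,\quad\tau\ge0.\end{array}\right.
$$

For a given $\mathbf x$, the best $\tau$ is the smallest admissible one. Hence $(\mathrm Q^k)$ amounts to maximizing $g^k-p$ over $\Delta^k$, where

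$$
p(\mathbf x)=M\max\{0,\ \mathbf a_1\mathbf x/b_1-1,\ \dots,\ \mathbf a_m\mathbf x/b_m-1\}.
$$

The penalty $p$ is nonnegative, vanishes on $D$, and has Lipschitz constant $L=M\max_i\|\mathbf a_i\|/b_i$.

Let $\widetilde{\mathbf x}^k$ be any maximizer, with barycentric coordinates $\lambda_1^k,\dots,\lambda_{n+1}^k$. The smallest face of $\Delta^k$ containing it is

$$
\Delta^k_+=\operatorname{conv}\{\mathbf u^k_j\mid\lambda^k_j>0\}.
$$

If the center is taken from $\Delta^k_+$, only a vertex of $\Delta^k_+$ can be replaced:

$$
\boldsymbol\omega^k\in\Delta^k_+\quad\Longrightarrow\quad\lambda^k_{j(k)}>0. \tag{4}
$$

### Moving the weight of a vertex

**Proposition 3.1.** *If $\mathbf u$ is a vertex of $\Delta^k_+$, then*

$$
g^k(\mathbf x)\le f(\mathbf u)+L\|\mathbf x-\mathbf u\|,\qquad\forall\mathbf x\in\Delta^k. \tag{5}
$$

*Proof.* Let $\lambda>0$ be the weight of $\mathbf u$ in $\widetilde{\mathbf x}^k$. Moving this weight from $\mathbf u$ to $\mathbf x$ gives the point $\mathbf z=\widetilde{\mathbf x}^k+\lambda(\mathbf x-\mathbf u)$, which lies in $\Delta^k$. Since $\widetilde{\mathbf x}^k$ maximizes $g^k-p$ on $\Delta^k$,

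$$
\lambda\,[g^k(\mathbf x)-f(\mathbf u)]=g^k(\mathbf z)-g^k(\widetilde{\mathbf x}^k)\le p(\mathbf z)-p(\widetilde{\mathbf x}^k)\le\lambda L\|\mathbf x-\mathbf u\|.
$$

Divide by $\lambda$. □

## 4 Convergence of the gaps and of the algorithm

We can now prove [4, Proposition 4.1], together with a quantitative bound.

**Proposition 4.1.** *Under Assumption 2.1, let (2) be generated with arbitrary centers $\boldsymbol\omega^k\in\Delta^k_+$, where $\Delta_+^k$ is determined by $(\mathrm Q^k)$. For every $\varepsilon>0$, the number of steps with $\gamma^k>\varepsilon$ is at most*

$$
N(\varepsilon)=(n+1)\bigl(1+2d(K+L)/\varepsilon\bigr)^n.
$$

*In particular, if the sequence is infinite, then*

$$
\lim_{k\to\infty}|g^k(\boldsymbol\omega^k)-f(\boldsymbol\omega^k)|=0.
$$

*Proof.* Suppose that $k<q$ and $j(k)=j(q)$. Let $\ell$ be the first step after $k$ with $j(\ell)=j(k)$, so that $\ell\le q$. The vertex removed at step $\ell$ is $\boldsymbol\omega^k$, which is therefore a vertex of $\Delta^\ell_+$ by (4). From (3) and (5),

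$$
g^q(\boldsymbol\omega^q)\le g^\ell(\boldsymbol\omega^q)\le f(\boldsymbol\omega^k)+L\|\boldsymbol\omega^q-\boldsymbol\omega^k\|.
$$

Subtracting $f(\boldsymbol\omega^q)$ gives

$$
\gamma^q\le(K+L)\|\boldsymbol\omega^q-\boldsymbol\omega^k\|.
$$

Thus, for each of the $n+1$ indices $j$, the centers $\boldsymbol\omega^k$ with $j(k)=j$ and $\gamma^k>\varepsilon$ are more than $r=\varepsilon/(K+L)$ apart. The balls of radius $r/2$ around them are disjoint and lie in a ball of radius $d+r/2$. Comparing volumes, there are at most $(1+2d/r)^n$ of them. □

The choice $\boldsymbol\omega^k=\widetilde{\mathbf x}^k$ gives the result for ω-subdivision [4, Corollary 4.2]. The only property of $p$ used in the two proofs is that it is Lipschitz.

Waiting until step $\ell$ also avoids a delicate point in [4]. The dual representation of $g^{k+1}$ is evaluated there at $\boldsymbol\omega^k$. Complementary slackness guarantees that representation only on $\Delta_+^{k+1}$, and $\boldsymbol\omega^k$ need not belong to this face. It does belong to $\Delta_+^\ell$.

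### Consequences for the algorithm

Fix tolerances $\sigma>0$ and $\varepsilon\ge0$. Let $F$ be the largest value of $f$ at a vertex of $\Delta^1$, and choose $M>0$ with

$$
M\sigma\ge F-f(\mathbf 0). \tag{6}
$$

The choice $M>F/\sigma$ of [4] satisfies (6) when $f(\mathbf 0)\ge0$, which can be arranged by adding a constant to $f$.

For a simplex $\Delta$ with envelope $g$, let $\beta(\Delta)$ be the maximum of $g-p$ on $\Delta$, attained at $\widetilde{\mathbf x}$. Then $f\le\beta(\Delta)$ on $D\cap\Delta$. Start with the incumbent $\mathbf x^*=\mathbf 0$ and the list $\{\Delta^1\}$, and repeat the following until the list is empty.

1. Remove from the list a simplex $\Delta$ with the largest $\beta(\Delta)$.
2. If $\widetilde{\mathbf x}\in D(\sigma)$ and $f(\widetilde{\mathbf x})>f(\mathbf x^*)$, set $\mathbf x^*=\widetilde{\mathbf x}$.
3. If $\beta(\Delta)>f(\mathbf x^*)+\varepsilon$, subdivide $\Delta$ from $\widetilde{\mathbf x}$ and add its children to the list.

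**Corollary 4.2.** *Suppose that Assumption 2.1 and (6) hold. If $\varepsilon>0$, the algorithm terminates, and its tree has depth at most $N(\varepsilon)$. For any $\varepsilon\ge0$, the final incumbent satisfies*

$$
\mathbf x^*\in D(\sigma),\qquad f(\mathbf x^*)\ge\max_D f-\varepsilon \tag{7}
$$

*whenever the algorithm terminates. If $\varepsilon=0$ and it does not terminate, every accumulation point of the incumbents satisfies (7).*

*Proof.* Between iterations, every point of $D$ either lies in a listed simplex or has value at most $f(\mathbf x^*)+\varepsilon$. This gives (7) on termination. By Step 1, it also gives $\max_Df\le\beta(\Delta)$ whenever $\Delta$ is subdivided.

For such a $\Delta$ we have $\beta(\Delta)>f(\mathbf 0)$, and hence

$$
p(\widetilde{\mathbf x})=g(\widetilde{\mathbf x})-\beta(\Delta)<F-f(\mathbf 0)\le M\sigma.
$$

So $\widetilde{\mathbf x}\in D(\sigma)$, and $f(\mathbf x^*)\ge f(\widetilde{\mathbf x})$ after Step 2. Consequently

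$$
\varepsilon<\beta(\Delta)-f(\mathbf x^*)\le g(\widetilde{\mathbf x})-f(\widetilde{\mathbf x}). \tag{8}
$$

If $\varepsilon>0$, Proposition 4.1 now limits every branch to $N(\varepsilon)$ subdivisions. Each simplex has at most $n+1$ children, so the tree is finite.

If $\varepsilon=0$ and the run is infinite, the finitely branching tree has an infinite branch (2). When its $k$th simplex is subdivided, (8) gives $\max_Df-f(\mathbf x^*)\le\gamma^k$. Since $\liminf\gamma^k=0$ and $f(\mathbf x^*)$ never decreases, $\lim f(\mathbf x^*)\ge\max_Df$. The incumbents lie in the compact set $D(\sigma)\cap\Delta^1$, on which $f$ is continuous, and the last assertion follows. □

### The relaxation without penalty

Nothing below is needed for Kuno's theorem. We add it because the relaxation $(\mathrm P^k)$ treated by Locatelli and Raber [9] also admits a short proof. We use Farkas' lemma in the following form: the system $\mathbf B\boldsymbol\mu\ge\mathbf c$, $\boldsymbol\mu\ge\mathbf 0$ is solvable unless some $\mathbf y\ge\mathbf 0$ satisfies $\mathbf B^{\mathsf T}\mathbf y\le\mathbf 0$ and $\mathbf c^{\mathsf T}\mathbf y>0$.

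**Proposition 4.3.** *Under Assumption 2.1, let (2) be infinite, with $D\cap\Delta^k\neq\emptyset$ for all $k$. Suppose that each $\boldsymbol\omega^k$ lies on the smallest face of $\Delta^k$ containing an optimal solution $\overline{\mathbf x}^k$ of $(\mathrm P^k)$. Then $\liminf_{k\to\infty}\gamma^k=0$.*

*Proof.* Let $J$ be the set of indices that occur infinitely often as $j(k)$. After discarding finitely many steps, we have $j(k)\in J$ for all $k$, and each vertex with index $j\notin J$ is a fixed point $\mathbf v_j$. Put $\beta=\inf_kg^k(\overline{\mathbf x}^k)$, which is finite because $f$ is bounded below on $\Delta^1$.

There is a vector $\boldsymbol\mu\ge\mathbf 0$ such that the function

$$
\varphi(\mathbf x)=f(\mathbf x)+\boldsymbol\mu^{\mathsf T}(\mathbf b-\mathbf A\mathbf x)-\beta
$$

is nonpositive at every $\mathbf v_j$. Otherwise, Farkas' lemma would give a convex combination $\mathbf x=\sum_{j\notin J}y_j\mathbf v_j\in D$ with $\sum_{j\notin J}y_jf(\mathbf v_j)>\beta$. But this last sum equals $g^k(\mathbf x)\le g^k(\overline{\mathbf x}^k)$ for every $k$, so it is at most $\beta$.

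For a point $\mathbf x\in\Delta^k$ with barycentric coordinates $\lambda_j$,

$$
\sum_j\lambda_j\varphi(\mathbf u^k_j)=g^k(\mathbf x)+\boldsymbol\mu^{\mathsf T}(\mathbf b-\mathbf A\mathbf x)-\beta. \tag{9}
$$

Let $s^k=\max_{j\in J}\varphi(\mathbf u_j^k)$. At $\mathbf x=\overline{\mathbf x}^k$, the right side of (9) is nonnegative. On the left, the terms with $j\notin J$ are nonpositive, and $\lambda_{j(k)}>0$ as in (4). Hence $s^k\ge0$, so $s^k$ is the largest value of $\varphi$ at any vertex of $\Delta^k$. Taking $\mathbf x=\boldsymbol\omega^k$ in (9) now yields

$$
\varphi(\boldsymbol\omega^k)+\gamma^k\le s^k.
$$

Let $c=\limsup\varphi(\boldsymbol\omega^k)$, a finite number. Each vertex with index in $J$ is replaced by a center infinitely often, so $\limsup s^k\le c$. Therefore $c+\liminf\gamma^k\le c$. Since $\gamma^k\ge0$, the assertion follows. □

Run the algorithm with $(\mathrm P^k)$ in place of $(\mathrm Q^k)$, set $\sigma=0$, and discard the simplices that miss $D$. The solutions of the relaxations are then feasible, so (8) holds without any condition on $M$. For $\varepsilon>0$, an infinite branch would contradict Proposition 4.3, and the argument for $\varepsilon=0$ used only normality. Thus Corollary 4.2 remains true with $\sigma=0$, apart from the depth bound.

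We do not obtain an explicit depth bound for the relaxation without penalty, because $\boldsymbol\mu$ depends on the branch. For the penalized relaxation, $N(\varepsilon)$ is exponential in $n$, and we have not determined how far it can be reduced.
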